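\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\ua}{\underline{a}}
\newcommand{\oa}{\overline{a}}
\newcommand{\ob}{\overline{b}}
\newcommand{\uc}{\underline{c}}
\newcommand{\oc}{\overline{c}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sgn}{sgn}

\title{The Exact Dimension-free Drift Threshold for Common Polynomial Lyapunov Functionals in ISS Analysis of Parabolic PDEs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how much drift a polynomial Lyapunov functional can tolerate in the input-to-state stability (ISS) analysis of parabolic equations on balls. We consider the class with diffusion at least $\ua$, drift at most $\ob$ and damping at least $\uc>0$, which is exponentially ISS for every $\ob$. For each even $p$, we prove that the class has a common polynomial Lyapunov functional of degree at most $p$ on all balls in all dimensions if and only if $\ob^2\le4(p-1)\ua\,\uc$. Thus no weight, integral kernel or term in the first two derivatives improves the dimension-free condition given by $\int u^p$. This holds for Dirichlet, Neumann and linear Robin boundary conditions, and in the Neumann case constant drifts suffice for the obstruction. Under the Neumann condition, the inequality is necessary on each individual ball when $p=2$ or $4$. For every even $p\ge6$, an example exceeds it on small balls.
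\end{abstract}

\section{Introduction}

ISS estimates for partial differential equations (PDEs) are often required for a whole class of equations, described only by bounds on the coefficients; see \cite{MP} for a survey of the theory. Zheng and Zhu \cite{ZZ} treated such a class of nonlinear parabolic equations on a ball of arbitrary dimension. They combined a maximum estimate with the Lyapunov functional $\int u^2$ and obtained exponential ISS under the conditions
\begin{equation}\label{small}
\ob\,(1+2C_{\rm Trace}^2)<2\uc,\qquad \ob\,C_{\rm Trace}^2<\ua .
\end{equation}
Here $\ua$ and $\uc$ are lower bounds for the diffusion and the damping, $\ob$ bounds $|\bb|+|\dv\bb|$ for the drift $\bb$, and $C_{\rm Trace}$ is a trace constant. These conditions enter only through the Lyapunov step, so one may ask how far a better functional could relax them. Several lines of work bear on this question:
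\begin{enumerate}[(i)]
\item approximations of $L^1$-norms and truncated $L^q$-norms as Lyapunov functionals for higher dimensional parabolic PDEs \cite{ZZ1,ZZ2};
\item the search for polynomial functionals by optimization \cite{MeP}, including quartic functionals for fluid flows \cite{DCG};
\item converse theorems, which provide Lipschitz ISS Lyapunov functionals for linear systems \cite{BM}, whereas coercive quadratic ones need not exist \cite{MS};
\item stable finite dimensional switched systems with no common quadratic Lyapunov function \cite{DM,OT}, or with none of a prescribed degree \cite{AJ,MBC};
\item lower bounds on the degree of Lyapunov functions for ODEs, derived from reachability relations \cite{ZZG}.
\end{enumerate}
The results in (i) and (ii) give sufficient conditions. The negative results in (iii)--(v) concern quadratic functionals or finite dimensional systems. To our knowledge, the exact range of functionals of each given degree has not been found for a class of parabolic PDEs.

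The aim of this paper is to find that range in terms of
\[
K:=\frac{\ob^{\,2}}{\ua\,\uc},
\]
where from now on $\ob$ is only required to bound $|\bb|$. Standard estimates show that the class is exponentially ISS for every $K$, and that $\int|u|^p$ is a Lyapunov functional if $K\le4(p-1)$. Our main result is a converse with the same constant. If $p$ is even and $K>4(p-1)$, then on suitable balls of large dimension, with linear boundary conditions, the class has no common polynomial Lyapunov functional of degree at most $p$. The functionals are not assumed to be local, convex or coercive, and they may depend on the ball.

The proof compares two exponential rates in the dimension. First, a travelling subsolution spreads a state from a spherical cap to a slightly larger one. Small variations of the damping then bound the functional on all states supported in the larger cap. Second, we cut the original cap down to a thin slice, which hardly changes the value of a polynomial. Third, we place exponentially many rotated slices in the larger cap with bounded overlap, which forces the polynomial to be large there. The two bounds conflict exactly when $K>4(p-1)$. The polynomial inequality used in the last two steps comes from the symmetrization argument of Nisan and Szegedy \cite{NS}; related estimates for polynomials on Banach spaces appear in \cite{AG,De}. The packing is a spherical version of random coding for list decoding \cite{El}.

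Section~\ref{sec:main} states the problem and the results. Section~\ref{sec:est} derives estimates that every Lyapunov functional must satisfy, and Section~\ref{sec:proofs} uses them to prove the lower bounds. An example on small balls is given in Section~\ref{sec:ex}, and Section~\ref{sec:end} concludes. Two auxiliary lemmas are proved in the appendix.

\medskip
\noindent\emph{\textbf{Notations:}} $B_R$ is the open ball of radius $R$ about $0$ in $\R^n$, $\nu$ is its outer unit normal, and $Q_T=B_R\times(0,T)$. The vectors $e_j$ form the standard basis. We write $\|\cdot\|_p$ for the norm of $L^p(B_R)$, $s_+=\max\{s,0\}$, and
\[
\|v\|_*=\sup_{B_R}\big(|v|+|\nabla v|+|\Delta v|\big).
\]
A continuous $j$-homogeneous polynomial on a normed space is a map $u\mapsto A(u,\dots,u)$, where $A$ is a bounded $j$-linear form.

\section{Problem Setting and Main Results}\label{sec:main}

We consider classical solutions $u\in C^{2,1}(\overline Q_T)$ of
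\begin{equation}\label{sys}
u_t-\dv(a\nabla u)+\bb\cdot\nabla u+cu+h(x,t,u)=f\quad\text{in }Q_T,\qquad u(\cdot,0)=\phi,
\end{equation}
with one of the boundary conditions
\begin{equation}\label{bc}
\partial_\nu u+\psi(u)=d\qquad\text{or}\qquad u=d\qquad\text{on }\partial B_R\times(0,T).
\end{equation}
The functions $f$ and $d$ are the disturbances, and $\psi=0$ gives the Neumann condition. All data are of class $C^2$, and $a,\bb,c$ may depend on $(x,t)$. For fixed positive constants $\ua\le\oa$, $\ob$, $\uc$, we assume
\begin{equation}\label{class}
\ua\le a\le\oa,\quad|\nabla a|\le\oa,\quad|\bb|\le\ob,\quad c\ge\uc,\quad s\,h(x,t,s)\ge0,\quad s\,\psi(s)\ge0 .
\end{equation}
For a fixed ball and a fixed boundary condition, $\Sigma$ denotes the class of all these equations.

Given $\oc>\uc$, let $\Sigma_1\subset\Sigma$ consist of the equations whose undisturbed form is
\begin{equation}\label{test}
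u_t-\ua\Delta u+\bb(x)\cdot\nabla u+c(x,t)u=0,\qquad|\bb|\le\ob,\quad\uc<c<\oc,
\end{equation}
with $\bb$ and $c$ smooth. Let $\Sigma_0\subset\Sigma_1$ consist of those for which $\bb$ is a constant vector.

When discussing Lyapunov functionals we take a linear boundary condition, namely the Dirichlet condition or $\psi(u)=ku$ with $k\ge0$. Let $X$ be the space of functions in $C^\infty(\overline B_R)$ that satisfy it with $d=0$, equipped with the $C^2$-norm.

\begin{definition}
A map $V:X\to[0,\infty)$ with $V(0)=0$ is a \emph{common Lyapunov functional} for a class of equations if
\[
V(u(\cdot,T))\le V(u(\cdot,0))
\]
whenever $T>0$, $u$ solves a member of the class with $f=d=0$, and both states lie in $X$. It has \emph{order at most $p$} if
\[
V(u)=P_1(u)+\dots+P_p(u)+o(\|u\|_X^p)\qquad\text{as }u\to0,
\]
where each $P_j$ is a continuous $j$-homogeneous polynomial on $X$, and some $P_j$ is not identically zero on $C_c^\infty(B_R)$.
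\end{definition}

Every positive definite continuous polynomial of degree at most $p$ has order at most $p$. It may contain weights, multiple integrals with arbitrary kernels, boundary terms, and derivatives up to the second order. A functional that is $C^p$ near $0$ and satisfies $V(u)\ge\varepsilon\|u\|_2^p$ there also has order at most $p$. An ISS Lyapunov functional does not increase when the inputs vanish, so our negative results apply to common ISS Lyapunov functionals as well.

The first theorem gives the benchmark. Its proof uses only known techniques.

\begin{theorem}\label{thm:iss}
Assume \eqref{class}, with any $n\ge1$, $R>0$ and either condition in \eqref{bc}.
\begin{enumerate}[(i)]
\item If $f=d=0$ and $p\ge2$, then $\|u(\cdot,T)\|_p\le e^{-\lambda_pT}\|\phi\|_p$, where
\[
\lambda_p=\uc\Big(1-\frac{K}{4(p-1)}\Big).
\]
\item For every $\lambda\in(0,\uc)$ there is $M_0$, depending only on $\lambda,n,R,\ua,\ob,\uc$, such that
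\[
\|u(\cdot,T)\|_2\le M_0e^{-\lambda T}\|\phi\|_2+\sqrt{|B_R|}\Big(R_0\sup_{\partial B_R\times(0,T)}|d|+\frac1{\uc}\sup_{Q_T}|f|\Big).
\]
Here $R_0=\frac R2+\frac{n\oa+R\oa+R\ob}{\uc R}$ for the first condition in \eqref{bc}, and $R_0=1$ for the second.
\end{enumerate}
\end{theorem}

The main result is the following lower bound.

\begin{theorem}\label{thm:main}
Let $p\ge2$ be even, $K>4(p-1)$ and $\oc>\uc$. There are $\ell_0,\ell_1>0$ and $n_0$ such that the following hold for every $n\ge n_0$.
\begin{enumerate}[(i)]
\item For $R=\ell_0n$ and the Neumann condition, $\Sigma_0$ has no common Lyapunov functional of order at most $p$.
\item For every $R\ge\ell_1n$ and the Dirichlet, Neumann or any linear Robin condition, $\Sigma_1$ has no common Lyapunov functional of order at most $p$.
\end{enumerate}
\end{theorem}

Together, Theorems~\ref{thm:iss}(i) and~\ref{thm:main} show that, for each of these boundary conditions, $\Sigma$ has a common Lyapunov functional of order at most $p$ on all balls in all dimensions if and only if
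\begin{equation}\label{thr}
\ob^{\,2}\le4(p-1)\,\ua\,\uc .
\end{equation}
The last theorem identifies the degrees for which \eqref{thr} is necessary on each individual ball.

\begin{theorem}\label{thm:ball}
Consider the Neumann condition and any $n\ge1$.
\begin{enumerate}[(i)]
\item Let $p\in\{2,4\}$ and $R>0$. Then $\Sigma$ has a common Lyapunov functional of order at most $p$ if and only if \eqref{thr} holds.
\item For every even $p\ge6$ there is $\beta_p>0$ such that, if $K<4(p-1+\beta_p)$ and $R$ is small enough, then $\Sigma$ has a common Lyapunov functional which is a positive definite polynomial of degree $p$.
\end{enumerate}
\end{theorem}

\begin{remark}
\begin{enumerate}[(i)]
\item In \cite{ZZ}, $C_{\rm Trace}$ is the best constant in $\|u\|_{L^2(\partial B_R)}\le C_{\rm Trace}(\|u\|_2+\|\nabla u\|_2)$. Taking $u=e^{|x|}$ gives $C_{\rm Trace}^2\ge\frac12$, so \eqref{small} implies $K<2$.
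\item The equations used to prove Theorem~\ref{thm:main}(i) satisfy the structural assumptions of \cite{ZZ} other than \eqref{small}. Indeed, $\dv\bb=0$, and $c-\uc$ is bounded away from zero, so a strictly increasing linear term $h$ can be split off. Hence \eqref{thr} remains the exact dimension-free threshold for the Neumann problem under the constraint $|\bb|+|\dv\bb|\le\ob$. Theorems~\ref{thm:main}(ii) and~\ref{thm:ball}(i) do not impose this constraint, and the latter also uses arbitrarily large $c$.
\item The lower bounds concern functionals common to a class. They do not exclude a functional built from the coefficients of one known equation.
\end{enumerate}
\end{remark}

\section{Estimates for Common Lyapunov Functionals}\label{sec:est}

In the proofs of the lower bounds we rescale time so that $\ua=1$, which leaves $K$ unchanged. We put $X_0=X$ in Theorems~\ref{thm:main}(i) and~\ref{thm:ball}(i), and $X_0=C_c^\infty(B_R)$ in Theorem~\ref{thm:main}(ii). For a linear equation with smooth coefficients, the solution starting in $X_0$ is classical, and it is smooth on $\overline B_R$ for $t>0$ \cite[Chapter IV]{LSU}. We write $u(t)$ for $u(\cdot,t)$.

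\subsection{Reduction to an invariant polynomial}

\begin{lemma}\label{lem:red}
Suppose that a rotation invariant class of linear equations has a common Lyapunov functional of order at most $p$. Then there are an even $q\le p$ and a continuous, rotation invariant, $q$-homogeneous polynomial $P$ on $X$ which is nonnegative and not identically zero on $X_0$, and which satisfies
\begin{equation}\label{mono}
0\le P(u(T))\le P(u(0))
\end{equation}
for all undisturbed solutions with $u(0)\in X_0$ and $u(T)\in X$.
\end{lemma}

\begin{proof}
Let $q$ be the least index for which $P_q$ is not identically zero on $X_0$. Since $V\ge0$, we have $P_q\ge0$ on $X_0$, so $q$ is even. By linearity of the equation,
\[
0\le V(su(T))\le V(su(0))=s^qP_q(u(0))+o(s^q)\qquad\text{as }s\downarrow0 .
\]
Hence $P_j(u(T))=0$ for $j<q$, and $P_q$ satisfies \eqref{mono}. Let $P(u)$ be the average of $P_q(u\circ O)$ over the orthogonal group. It satisfies \eqref{mono} because the class is invariant. It is nonzero on $X_0$ because $P_q$ is continuous, nonnegative and nonzero there.
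\end{proof}

\subsection{Estimate by variation of the damping}

For the rest of this section, assume the hypotheses of Theorem~\ref{thm:main}. Let $P$ be as in Lemma~\ref{lem:red}, for $\Sigma_0$ in case (i) and for $\Sigma_1$ in case (ii). For $\eta>0$ put
\begin{equation}\label{par}
\sigma=\frac{\ob}{2(p-1)},\quad\kappa=p\sigma,\quad\omega=\kappa-\eta,\quad c_0=\uc+\eta,\quad\Lambda=c_0+\sigma^2+4\eta^2,\quad\gamma=\frac{p\Lambda}{\kappa\omega}.
\end{equation}
As $\eta\to0$, we have $\gamma\to(\uc+\sigma^2)/(p\sigma^2)$. This limit is less than $1$ exactly when $K>4(p-1)$. We therefore fix $\eta$ with
\[
\gamma<1,\qquad\omega>0,\qquad\uc+2\eta<\oc .
\]
Below, constants $C$ do not depend on $n$, $R$, $P$ or the boundary condition. Write $\mathcal L=\partial_t-\Delta+\bb\cdot\nabla$, where $\bb$ is a drift allowed in the class.

\begin{lemma}\label{lem:pert}
Let $W$ solve $(\mathcal L+c_0)W=0$ with the homogeneous boundary condition and $W(0)=u_0\in X_0$. Let $T\ge2$ and $v\in X_0$, and suppose that $W\ge m>0$ on $\supp v\times[T-1,T]$. Then
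\[
P(v)\le C\,(\|v\|_*/m)^q\,P(u_0).
\]
In particular, $P(u_0)>0$ for every nonzero $u_0\in X_0$ with $u_0\ge0$.
\end{lemma}

\begin{proof}
Assume $v\ne0$. Choose a smooth $\xi:\R\to[0,1]$ with $\xi(t)=0$ for $t\le T-1$, $\xi(T)=1$ and $|\xi'|\le2$. The function $E=(\mathcal L+c_0)(\xi v)$ satisfies $|E|\le C_1\|v\|_*$ with $C_1=2+\ob+\oc$. Let
\[
|s|\le s_*:=\frac m{\|v\|_*}\min\Big\{\frac12,\frac\eta{4C_1}\Big\},\qquad u=W+s\xi v .
\]
Then $u\ge m/2$ on the support of $E$ in $\overline Q_T$. Define $c=c_0-sE/u$ on that support and $c=c_0$ elsewhere. This function is smooth, $|c-c_0|\le\eta/2$, and $(\mathcal L+c)u=0$. By \eqref{mono},
\[
0\le P(W(T)+sv)\le P(u_0)\qquad\text{for }|s|\le s_* .
\]
The middle term is a polynomial in $s$ of degree at most $q$, and its coefficient of $s^q$ is $P(v)$. Chebyshev's bound on this coefficient gives $P(v)\le2^{q-1}s_*^{-q}P(u_0)$.

If $u_0\ge0$ is nonzero, then $W>0$ in $B_R$ for $t>0$ by the strong maximum principle. In case (i), Hopf's lemma extends this to $\overline B_R$. The estimate thus applies to every $v\in X_0$, and $P(u_0)=0$ would force $P=0$ on $X_0$.
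\end{proof}

\subsection{Estimate on spherical caps}

Write $r=|x|$ and $\theta=\arccos(x_1/r)$. Let $b_r$ and $b_\theta$ be the components of $\bb$ along the unit vectors $x/r$ and $e_\theta=r\nabla\theta$. We fix $\theta_0\in(0,\pi/2)$ independently of $n$, set
\[
\varrho=\frac{n\cot\theta_0}{\kappa},
\]
and choose the angle, the ball and the drift as follows.
\begin{enumerate}[(i)]
\item Take $\ob(1-\sin\theta_0)<\eta/2$, $R=\varrho$ and $\bb=-\ob e_1$. Then $b_r=-\ob\cos\theta$ and $b_\theta=\ob\sin\theta$.
\item Take $\kappa\tan\theta_0<\eta/2$ and $R\ge2\varrho$. Take a smooth $\bb$ with $|\bb|\le\ob$ and $\bb=\ob\chi_0(\theta)e_\theta$ for $r\ge\varrho/2$. Here $\chi_0\in C_c^\infty((0,\pi);[0,1])$ is fixed and equals $1$ near $\theta_0$.
\end{enumerate}
These choices define $\ell_0$ and $\ell_1$. Put $Z=\pi/\eta$ and
\[
\Gamma_s=\{x\in\overline B_R:\ |r-\varrho|\le Z+1,\ \theta\le\theta_0+s\}.
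\]

\begin{proposition}\label{prop:cap}
There is $s_0>0$ such that the following holds for each $s\in(0,s_0]$ and all sufficiently large $n$. Let $u_0\in X_0$ be nonnegative and equal to $1$ where $|r-\varrho|\le Z$ and $\theta\le\theta_0$. Then every $v\in X_0$ supported in $\Gamma_s$ satisfies
\[
P(v)\le C\,\|v\|_*^q\,e^{\gamma ns\cot\theta_0}P(u_0).
\]
\end{proposition}

\begin{proof}
We use a truncated oscillating exponential, as is usual in the study of spreading speeds \cite{AW}. For $\alpha>0$, let $z_\alpha\in(0,Z)$ be the first maximum point of $z\mapsto e^{\alpha z}\sin(\eta z)$. Define
\[
\Phi_\alpha(z)=e^{\alpha z}\,\frac{\sin(\eta(z+z_\alpha))}{\sin(\eta z_\alpha)}\qquad\text{for }-z_\alpha\le z\le0,
\]
with $\Phi_\alpha=0$ to the left of this interval and $\Phi_\alpha=1$ to the right. This function is nondecreasing. Where it is positive, it has a Lipschitz derivative and
\begin{equation}\label{ode}
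\Phi_\alpha''\ge2\alpha\Phi_\alpha'-(\alpha^2+\eta^2)\Phi_\alpha\qquad\text{a.e.}
\end{equation}
For $0\le t\le T:=(\varrho s+Z)/\omega+1$, let $w=e^{-\Lambda t}w_1w_2$, where
\[
w_1=\Phi_\sigma\big(\varrho(\theta_0-\theta)+\omega t-Z\big),\qquad w_2=\Phi_\eta\big(\eta t-|r-\varrho|\big).
\]
Then $w(0)\le u_0$. On $\{w>0\}$ we have
\[
|r/\varrho-1|\le\eta s/\omega+O(1/n),\qquad\theta\le\theta_0+s+O(1/n).
\]
Where $\Phi_\sigma'\ne0$, we also have $\theta\ge\theta_0-O(1/n)$. In particular $w_1=1$ near the axis $\theta=0$. Likewise, $w_2=1$ near $r=\varrho$ for $t>0$.

On functions of $(r,\theta)$, the Laplacian is
\[
\Delta=\partial_r^2+\frac{n-1}r\partial_r+\frac1{r^2}\big(\partial_\theta^2+(n-2)\cot\theta\,\partial_\theta\big).
\]
With $A=\varrho/r$, inequality \eqref{ode} gives, a.e. on $\{w>0\}$,
\begin{align*}
\mathcal Lw_1&\le\Big[\omega-2\sigma A^2+\kappa A^2\,\frac{(n-2)\cot\theta}{n\cot\theta_0}-Ab_\theta\Big]\Phi_\sigma'+A^2(\sigma^2+\eta^2)w_1,\\
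\mathcal Lw_2&\le\Big[-\eta+\sgn(r-\varrho)\Big(\frac{n-1}r-b_r\Big)\Big]\Phi_\eta'+2\eta^2w_2 .
\end{align*}
Let $s\to0$ and $n\to\infty$. Since $2\kappa-2\sigma=\ob$, the first bracket tends to $\ob-b_\theta|_{\theta=\theta_0}-\eta<-\eta/2$, uniformly where $\Phi_\sigma'\ne0$. The second bracket is eventually negative in case (i), because $r\le\varrho$ and $b_r\le0$. It is eventually negative in case (ii), because $b_r=0$ and $(n-1)/r\le A\kappa\tan\theta_0$. Also $A^2(\sigma^2+\eta^2)\le\sigma^2+2\eta^2$ eventually.

As $\nabla w_1\cdot\nabla w_2=0$, there is therefore $s_0>0$ such that, for $s\le s_0$ and large $n$,
\[
(\mathcal L+c_0)w\le(-\Lambda+c_0+\sigma^2+4\eta^2)w=0\qquad\text{a.e. on }\{w>0\}.
\]
Moreover, $\partial_\nu w=0$ on $\partial B_R$ in case (i), and $w$ vanishes near $\partial B_R$ in case (ii).

Let $W\ge0$ be the solution in Lemma~\ref{lem:pert}. For $\varepsilon>0$, test the inequality for $w-W-\varepsilon$ with its positive part, which is supported in $\{w\ge\varepsilon\}$. Gronwall's inequality shows that this positive part vanishes. Hence $W\ge w$.

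For fixed $s$ and large $n$, we have $T\ge2$ and $\eta(T-1)\ge Z+1$. Then $w_1=w_2=1$ on $\Gamma_s\times[T-1,T]$, so Lemma~\ref{lem:pert} applies with $m=e^{-\Lambda T}$. Finally,
\[
m^{-q}\le e^{p\Lambda T}\le Ce^{p\Lambda\varrho s/\omega}=Ce^{\gamma ns\cot\theta_0}.\qedhere
\]
\end{proof}

\section{ISS Estimates and Sharpness of the Threshold}\label{sec:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:iss}]
We use the barrier of \cite{ZZ}, truncation as in \cite{ZZ2}, and finitely many steps of Moser's iteration \cite{Mo}. Let $d_*$ and $f_*$ be the suprema of $|d|$ and $|f|$ up to time $T$. For the first condition in \eqref{bc}, put
\[
M(x)=\frac{d_*}{2R}|x|^2+\frac1{\uc}\Big(f_*+\frac{d_*}R(n\oa+R\oa+R\ob)\Big).
\]
For the second, put $M=d_*+f_*/\uc$. In both cases
\[
0\le M\le R_0d_*+f_*/\uc,\qquad-\dv(a\nabla M)+\bb\cdot\nabla M+cM\ge f_* .
\]
On the boundary, $\partial_\nu M=d_*$ in the first case and $M\ge d_*$ in the second.

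Let $w=(\pm u-M)_+$ and $p\ge2$. Testing with $w^{p-1}$ and using the signs of $h$ and $\psi$, we obtain
\[
\frac1p\frac{d}{dt}\int_{B_R}w^p+(p-1)\ua\int_{B_R}w^{p-2}|\nabla w|^2\le\ob\int_{B_R}w^{p-1}|\nabla w|-\uc\int_{B_R}w^p .
\]
Young's inequality gives
\begin{equation}\label{lp}
\|w(t)\|_p\le e^{-\lambda_p(t-s)}\|w(s)\|_p\qquad(0\le s\le t\le T).
\end{equation}
When $f=d=0$ we have $M=0$, and adding the $p$-th powers for the two signs proves (i).

Retaining half of the gradient term gives $\int_s^{s+1}\|w^{p/2}\|_{H^1}^2\,dt\le C\|w(s)\|_p^p$ for $s+1\le T$. In this proof $C$ may depend on $n$ and $R$. By the embedding $H^1\subset L^{2(1+1/n)}$ and \eqref{lp},
\[
\|w(s+1)\|_{p(1+1/n)}\le C\|w(s)\|_p .
\]
Choose $j$ so that $\lambda_p\ge\lambda$ for $p=2(1+1/n)^j$. If $T\ge j$, then $j$ iterations followed by \eqref{lp} give $\|w(T)\|_2\le Ce^{-\lambda T}\|\phi\|_2$. If $T<j$, the same bound follows from \eqref{lp} with $p=2$. Since $|u|\le M+(u-M)_++(-u-M)_+$, this proves (ii).
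\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We treat both cases together, with the notation of Section~\ref{sec:est}. Suppose that a functional exists in a large dimension $n$, and let $P$ be given by Lemma~\ref{lem:red}. We reach a contradiction in three steps.

\emph{Step 1: choice of the test functions.} For small $\alpha>0$ and $\delta\ge0$, put
\[
k_1=\cos\theta_0\cos\alpha-3\delta,\quad k_2=\cos\theta_0\sin\alpha-3\delta,\quad s_2=\arccos k_1-\theta_0,\quad\tau=\frac{k_2}{\sqrt{1-k_1^2}} .
\]
For $\delta=0$ and $\alpha\to0$, both $s_2\cot\theta_0$ and $\tau^2/2$ are asymptotic to $\frac12\alpha^2\cot^2\theta_0$. Since $\gamma<1$, we can fix $\alpha$, then $\delta>0$, and then $\mu$, so that $k_1>0$ and
\begin{equation}\label{gap}
0<s_2<s_0,\qquad0<\tau<1,\qquad\gamma s_2\cot\theta_0<\mu<\tau^2/2 .
\end{equation}
Put $s_1=\min\{s_0,\delta,\frac14\delta^2\tan\theta_0\}$. Fix smooth functions $\chi_1,\chi_2,\chi_3:\R\to[0,1]$ such that
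\begin{itemize}
\item $\chi_1=1$ on $[-Z,Z]$ and $\chi_1=0$ outside $[-Z-1,Z+1]$;
\item $\chi_2=1$ on $[\cos\theta_0,\infty)$ and $\chi_2=0$ on $(-\infty,\cos(\theta_0+s_1)]$;
\item $\chi_3=1$ on $[-\delta,\delta]$ and $\chi_3=0$ outside $[-2\delta,2\delta]$.
\end{itemize}
None of these choices depends on $n$. With $y=x/|x|$ and a unit vector $\zeta\perp e_1$, define
\[
u_0(x)=\chi_1(r-\varrho)\chi_2(y_1),\qquad u_\zeta(x)=u_0(x)\chi_3(y\cdot\zeta).
\]
These functions and their rotations lie in $X_0$. In case (i) this is because they are independent of $r$ near $\partial B_R$.

For every unit vector $e$ we have $|\nabla(y\cdot e)|\le1/r$ and $|\Delta(y\cdot e)|\le n/r^2$. Also $\Delta r\le n/r$, and $r$ is of order $n$ on the supports. Hence $\|u_0\|_*+\|u_\zeta\|_*\le C$. By Lemma~\ref{lem:pert}, $P(u_0)>0$. By rotation invariance, $P^*:=P(u_\zeta)$ does not depend on $\zeta$.

\emph{Step 2: passing to a slice hardly changes $P$.} Apply Lemma~\ref{lem:code} in $e_1^\perp$ with threshold $\delta$ and rate $\delta^2/3$. We obtain unit vectors $\zeta_1,\dots,\zeta_N$ with $N\ge e^{n\delta^2/3}$. The function $v_j=u_{\zeta_j}-u_0$ is supported in $\Gamma_{s_1}\cap\{|y\cdot\zeta_j|\ge\delta\}$. Each point therefore lies in a number of these supports that is bounded independently of $n$, and
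\[
\Big\|u_0+\sum_jz_jv_j\Big\|_*\le C\qquad\text{for all }z\in\{0,1\}^N.
\]
By Proposition~\ref{prop:cap}, the polynomial $H(z)=P(u_0+\sum_jz_jv_j)$ lies between $0$ and $Ce^{n\delta^2/4}P(u_0)$ on $\{0,1\}^N$. Lemma~\ref{lem:markov} gives
\[
N\,|P^*-P(u_0)|\le Ce^{n\delta^2/4}P(u_0).
\]
Consequently $P^*\ge\frac12P(u_0)$ for large $n$.

\emph{Step 3: packing rotated slices.} Apply Lemma~\ref{lem:code} again, with threshold $\tau$ and rate $\mu$. This gives new unit vectors $\zeta_1,\dots,\zeta_N\in e_1^\perp$ with $N\ge e^{\mu n}$. Let $O_j$ be the rotation through the angle $\alpha$ from $e_1$ towards $\zeta_j$ that fixes the orthogonal complement of these two vectors. Put $v_j=u_{\zeta_j}\circ O_j^{-1}$, so that $P(v_j)=P^*$.

On the support of $u_{\zeta_j}$ we have $y_1\ge\cos\theta_0-\delta$ and $|y\cdot\zeta_j|\le2\delta$. Therefore
\begin{align*}
(O_jy)\cdot e_1&=y_1\cos\alpha-(y\cdot\zeta_j)\sin\alpha\ge k_1,\\
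(O_jy)\cdot\zeta_j&=y_1\sin\alpha+(y\cdot\zeta_j)\cos\alpha\ge k_2 .
\end{align*}
The first inequality shows that $\supp v_j\subset\Gamma_{s_2}$. For $x\in\Gamma_{s_2}$, let $y'$ be the projection of $x/|x|$ onto $e_1^\perp$, divided by $\sqrt{1-k_1^2}$. Then $|y'|\le1$, and $x\in\supp v_j$ implies $y'\cdot\zeta_j\ge\tau$. So the supports again have bounded overlap, and $\|\sum_jz_jv_j\|_*\le C$ for all $z\in\{0,1\}^N$.

Proposition~\ref{prop:cap} and Lemma~\ref{lem:markov}, applied to $H(z)=P(\sum_jz_jv_j)$, now give
\[
\tfrac12e^{\mu n}P(u_0)\le NP^*\le Ce^{\gamma ns_2\cot\theta_0}P(u_0).
\]
Since $P(u_0)>0$, this contradicts \eqref{gap} for large $n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ball}(i)]
Sufficiency follows from Theorem~\ref{thm:iss}(i). For necessity, apply Lemma~\ref{lem:red} to the members of $\Sigma$ with $a=1$, $h=0$ and smooth coefficients. This gives $P$ of degree $q\in\{2,4\}$ with $q\le p$. We show that $K\le4(q-1)$.

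\emph{Step 1: a differential inequality.} Let $v\in X$ with $0<v<1$ on $\overline B_R$. The function $u=v^{t/T}$ solves the equation with $\bb=0$ and
\[
c=\frac{\Delta u}u+\frac1T\log\frac1v ,
\]
and $c\ge\uc$ on $\overline Q_T$ if $T$ is small. Hence $0\le P(v)\le P(1)$. Taking the leading coefficient of $s\mapsto P(\frac12+sg)$, we get
\[
|P(g)|\le C_qP(1)\|g\|_\infty^q\qquad(g\in X).
\]
Thus $P(1)>0$. By polarization and density, $P$ extends to a continuous polynomial on $C(\overline B_R)$.

Differentiating \eqref{mono} at $T=0$ now gives
\begin{equation}\label{diff}
DP(u)[\Delta u-\bb\cdot\nabla u-cu]\le0
\end{equation}
for all $u\in X$ and all smooth $\bb,c$ with $|\bb|\le\ob$ and $c\ge\uc$. Take $c=\uc+jg$ with $g\ge0$ and let $j\to\infty$. By density, $DP(u)[gu]\ge0$ for all continuous $u$ and all continuous $g\ge0$. Integrating along $t\mapsto e^{-tg}u$ and using continuity, we find
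\begin{equation}\label{solid}
P(gu)\le P(u)\qquad\text{for all }u,g\in C(\overline B_R)\text{ with }0\le g\le1 .
\end{equation}
Also, $\mathfrak m:=DP(1)$ is a positive measure on $\overline B_R$ of mass $qP(1)$.

This measure does not charge the boundary. Indeed, take $g\in C_c^\infty(\R)$ with $g(s)=s^2/2$ near $0$, and put $u=1+j\varepsilon^2g((R-|x|)/\varepsilon)$. As $\varepsilon\to0$, we have $u\to1$ uniformly, while $\Delta u$ converges boundedly and pointwise to $j\mathbf 1_{\partial B_R}$. So \eqref{diff} gives $j\,\mathfrak m(\partial B_R)\le\uc\,qP(1)$ for every $j$.

\emph{Step 2: a bound on the second derivative.} We claim that
\begin{equation}\label{hess}
D^2P(1)[g,g]\le q(q-1)P(1)\qquad\text{for continuous $g$ with }|g|\le1 .
\end{equation}
We use the following theorem of Pe\l czy\'nski \cite{Pe}; see also \cite{Ry}. If $P$ is a continuous polynomial on the space of continuous functions on a compact space, then $P(g_k)$ converges for every bounded, pointwise convergent sequence $(g_k)$. By interlacing two sequences, the limit depends only on the pointwise limit of $(g_k)$. We use it to define $P$ on such limits, and \eqref{solid} remains valid for them.

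Partition $[-1,1]$ into $N$ intervals $I_i$ of equal length, and let $A_i=g^{-1}(I_i)$. Each $\mathbf 1_{A_i}$ is a bounded pointwise limit of continuous functions. Thus
\[
H(t)=P\Big(\sum_it_i\mathbf 1_{A_i}\Big)
\]
is a $q$-homogeneous polynomial on $\R^N$ with $H(1,\dots,1)=P(1)$. By \eqref{solid}, $t_i\partial_iH\ge0$ everywhere. Hence $\partial_iH=0$ where $t_i=0$, which means that no variable occurs to the first power in a monomial of $H$.

Since $q\le4$, the only possible monomials are $t_i^q$ and, when $q=4$, $t_i^2t_j^2$. Their coefficients are nonnegative: evaluate $t_i\partial_iH\ge0$ at $e_i$, and at $e_j+se_i$ with $s\to0$. Choose $\beta_i\in I_i$. Since $|\beta_i|\le1$, differentiating each monomial gives
\[
\frac{d^2}{ds^2}\Big|_{s=0}H(1+s\beta_1,\dots,1+s\beta_N)\le q(q-1)P(1).
\]
The function $\sum_i\beta_i\mathbf 1_{A_i}$ is a pointwise limit of continuous functions within $2/N$ of $g$. So these polynomials in $s$ converge pointwise, and hence coefficientwise, to $P(1+sg)$ as $N\to\infty$. This proves \eqref{hess}.

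\emph{Step 3: an oscillating drift.} Let $\chi\in C_c^\infty(B_R;[0,1])$ and $\alpha>0$. Let $S$ be smooth and $1$-periodic with $|S'|\le1$. In \eqref{diff} take
\[
u=1+\varepsilon\alpha\chi S,\qquad\bb=-\ob S'e_1,\qquad c=\uc,
\]
where $S$ and its derivatives are evaluated at $x_1/\varepsilon+z$, with $z\in[0,1]$. Uniformly in $x$ and $z$,
\[
\Delta u-\bb\cdot\nabla u-\uc u=\frac\alpha\varepsilon\chi S''+2\alpha(\partial_1\chi)S'+\ob\alpha\chi S'^2-\uc+O(\varepsilon).
\]
In operator norm, $DP(u)=\mathfrak m+\varepsilon\alpha D^2P(1)[\chi S,\cdot\,]+O(\varepsilon^2)$.

Average \eqref{diff} over $z$. The averages of $S'$ and $S''$ vanish. Integration by parts in $z$ and \eqref{hess} give
\[
\int_0^1D^2P(1)[\chi S,\chi S'']\,dz=-\int_0^1D^2P(1)[\chi S',\chi S']\,dz\ge-q(q-1)P(1).
\]
Letting $\varepsilon\to0$, we obtain
\[
\ob\alpha\int\chi\,d\mathfrak m\int_0^1S'(z)^2\,dz\le\big((q-1)\alpha^2+\uc\big)\,qP(1).
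\]
Now let $\chi$ increase to $\mathbf 1_{B_R}$, and let $\int_0^1S'^2\to1$. Since $\mathfrak m(B_R)=qP(1)>0$, it follows that $\ob\alpha\le(q-1)\alpha^2+\uc$. The choice $\alpha=\ob/(2(q-1))$ gives $K\le4(q-1)$.
\end{proof}

\section{An Illustrative Example}\label{sec:ex}

Step 2 of the last proof fails in degree six, where the monomial $t_i^3t_j^3$ can have a negative coefficient. We exploit this to prove Theorem~\ref{thm:ball}(ii). In this section, integrals and norms refer to the normalized Lebesgue measure on $B_R$.

For even $p\ge6$ and $\alpha>0$, define
\[
F(s,t)=s^p+t^p+\alpha s^2t^2(s-t)^2(s^2+t^2)^{(p-6)/2},\qquad V(u)=\iint F(u(x),u(y))\,dx\,dy .
\]
Then $V$ is a $p$-homogeneous polynomial with $V(u)\ge2\|u\|_p^p$.

At $s=0$, the second $s$-derivative of the last term of $F$ is $2\alpha t^{p-2}$. It is therefore positive on a neighbourhood of $(0,\pm1)$ that does not depend on $\alpha$. On the rest of the unit circle, $p(p-1)s^{p-2}$ is bounded away from zero. We can thus fix $\alpha$ so small that
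\[
F_{ss}\ge\varepsilon_0(s^2+t^2)^{p/2-1}\qquad\text{for some }\varepsilon_0>0 .
\]
Since $F_s(0,t)=0$, the derivative $F_s$ has the sign of $s$. At $(1,1)$ we have $F=2$, $F_s=p$ and $F_{ss}=p(p-1+\beta_p)$, where $\beta_p=2^{(p-4)/2}\alpha/p>0$.

Put
\[
J(u)=\iint\frac{F_s^2}{F_{ss}}\,dx\,dy,\qquad D(u)=\iint F_{ss}\,|\nabla u(x)|^2\,dx\,dy,
\]
where the derivatives of $F$ are evaluated at $(u(x),u(y))$, and the quotient is $0$ at the origin. Symmetry and Euler's identity give $\iint u(x)F_s=\frac p2V$. Along an undisturbed solution, integration by parts, \eqref{class} and the Cauchy--Schwarz inequality yield
\begin{equation}\label{ex}
\frac12\frac{dV}{dt}\le-\ua D+\ob\sqrt{JD}-\frac p2\uc V\le\frac{\ob^{\,2}}{4\ua}J-\frac p2\uc V .
\end{equation}
We show that the middle expression is nonpositive when $K<4(p-1+\beta_p)$ and $R$ is small. By homogeneity, assume $\|u\|_p=1$.

The function $F_s^2/F_{ss}$ is continuous and $p$-homogeneous. Hence $J$, like $V$, is continuous on $L^p$ and bounded on its unit sphere. At $u=\pm1$ we have $J=p/(p-1+\beta_p)$ and $V=2$, so the last expression in \eqref{ex} is negative. It stays negative when $\min_\pm\|u\mp1\|_p<\delta$, for some $\delta>0$. By scaling, $\delta$ and the bound on $J$ do not depend on $R$.

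For the remaining $u$, put $w=|u|^{p/2}\sgn u$ and $\overline w=\int w$. Then $\|w\|_2=1$ and $|u\mp1|^p\le2^{p-2}|w\mp1|^2$. Poincar\'e's inequality gives
\[
2^{2-p}\delta^p\le\min_\pm\|w\mp1\|_2^2=2(1-|\overline w|)\le2\|w-\overline w\|_2^2\le CR^2\|\nabla w\|_2^2\le C'R^2D,
\]
with $C'$ independent of $R$. For small $R$ we therefore have $\ua D\ge\ob\sqrt{JD}$. This completes the proof of Theorem~\ref{thm:ball}(ii).\hfill$\square$

\medskip
For $p=6$ one may take $\alpha=\frac14$. Indeed, the tangent bound $30s^4\ge\frac{15}8s-\frac{45}{128}$ gives
\[
F_{ss}(s,1)=30s^4+3s^2-3s+\tfrac12\ge3s^2-\tfrac98s+\tfrac{19}{128}>0 .
\]
Here $\beta_6=\frac1{12}$. So for each $K<61/3$,
\[
4\int u^6+\int u^2\int u^4-\Big(\int u^3\Big)^2
\]
is a common Lyapunov functional on all sufficiently small balls. By Theorem~\ref{thm:main}, no sextic functional reaches any $K>20$ on all balls in all dimensions.

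\section{Concluding Remarks}\label{sec:end}

The smallness conditions \eqref{small} are not needed for exponential ISS, but some such condition is needed in every dimension-free proof that rests on a common polynomial Lyapunov functional of fixed degree. For degree $p$, the best possible condition is $\ob^2\le4(p-1)\ua\,\uc$, and $\int u^p$ attains it. For the Neumann problem with $p=2$ or $4$, this condition is also exact on each ball. We have not determined the threshold on an individual ball for $p\ge6$, nor the least dimension $n_0$ in Theorem~\ref{thm:main}.

\section{Appendix: Two Auxiliary Lemmas}

The first lemma is a form of the symmetrization argument in \cite{NS}.

\begin{lemma}\label{lem:markov}
Let $H$ be a real polynomial of degree at most $p$ on $\R^N$ with $0\le H\le M$ on $\{0,1\}^N$. Then
\[
\Big|\sum_{j=1}^N\big(H(e_j)-H(0)\big)\Big|\le p^2M .
\]
\end{lemma}

\begin{proof}
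Let $G(t)$ be the expectation of $H(z)$ when the $z_j\in\{0,1\}$ are independent with mean $t$. Then $G$ is a polynomial of degree at most $p$, $|G-M/2|\le M/2$ on $[0,1]$, and $G'(0)$ is the sum in the statement. Markov's inequality for the derivative of a polynomial gives $|G'(0)|\le2p^2\cdot M/2$.
\end{proof}

The second lemma follows the random coding argument for list decoding \cite{El}.

\begin{lemma}\label{lem:code}
Let a threshold $\tau\in(0,1)$ and a rate $\mu\in(0,\tau^2/2)$ be given. There is $L$ such that, for all large $n$, there exist $N=\lceil e^{\mu n}\rceil$ unit vectors $\zeta_j\in\R^{n-1}$ with the following property: each $z$ with $|z|\le1$ satisfies $|z\cdot\zeta_j|\ge\tau$ for at most $L$ indices $j$.
\end{lemma}

\begin{proof}
Choose $\varepsilon\in(0,\tau)$ and $\mu'>0$ with $\mu+\mu'<(\tau-\varepsilon)^2/2$. Take an $\varepsilon$-net of the closed unit ball with at most $(3/\varepsilon)^n$ points. Choose the $\zeta_j$ independently and uniformly on the unit sphere.

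For $|z|\le1$ and $0<t<1$, the spherical cap estimate \cite[Lemma 2.2]{Ba} gives
\[
\Pr\big(|z\cdot\zeta_j|\ge t\big)\le2e^{-(n-1)t^2/2}.
\]
So, for large $n$, the probability that some net point $z$ satisfies $|z\cdot\zeta_j|\ge\tau-\varepsilon$ for at least $L$ indices is at most
\[
(3/\varepsilon)^n\Big(2Ne^{-(n-1)(\tau-\varepsilon)^2/2}\Big)^L\le(3/\varepsilon)^ne^{-\mu'Ln}.
\]
This is less than $1$ if $\mu'L>\log(3/\varepsilon)$. Any choice outside this event has the required property.
\end{proof}

\end{document}
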